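# Sharp Error Floors in Decentralized Distributed Training on Rough Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD sometimes trains better than synchronous SGD, although standard bounds treat disagreement between learners only as a cost. We determine how much it gains on rough losses. The loss is a smooth strongly convex function plus an arbitrary $C^1$ perturbation of small height $\nu$. The gradient noise is isotropic Gaussian, and the slope of the perturbation is at most the size of the noise.

Fix the dimension and the condition number, allow polynomially many learners $L$ and iterations, and tune a constant learning rate, the batch size and the iterate average. Up to constants, the worst-case distance to the minimizer of the smooth part is then:

- $\nu^{1/3}$ for synchronous SGD, for every $L$;
- $(\nu/L)^{1/3}+\nu^{3/7}$ on a fixed ring;
- $(\nu/L)^{1/3}+\nu^{1/2}$ on a randomly permuted ring and for delay-by-one averaging.

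No algorithm improves on $\nu^{1/2}$. The synchronous lower bound also holds for every non-increasing learning rate schedule.

**Index Terms:** distributed training, decentralized SGD, mixing matrix, rough loss, lower bounds.

## 1. Introduction

Decentralized Parallel SGD (D-PSGD) was proposed as a cheaper way to match the convergence of Synchronous Parallel SGD (S-PSGD) [2]. Zhang et al. [1] introduced two variants. RAND-PSGD reshuffles the ring at every iteration, and D1D-PSGD overlaps a global average with the gradient computation. Both reached better models than a fixed ring with 64 learners. The same authors noted that decentralized training converges in large-batch settings where S-PSGD fails, and attributed this to small differences between the local models.

These observations pull in opposite directions: faster consensus helps, yet exact consensus hurts. Later work showed that disagreement smooths the loss, through one-step or asymptotic calculations [3, 4]. It did not determine what accuracy each algorithm can reach, or whether tuning S-PSGD removes the difference.

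We answer both questions for a loss that is uniformly close to a smooth strongly convex function, under Gaussian gradient noise. Each algorithm has an *error floor*, and the mixing matrix determines its exponent (Table 1). Additional learners do nothing for the floor of S-PSGD. They lower the floor of a fixed ring until it stalls at $\nu^{3/7}$. They take RAND-PSGD and D1D-PSGD to the limit $\nu^{1/2}$ that binds every algorithm. These separations appear even in dimension one.

The main difficulty is the lower bound. At the best learning rate, bumps of height $\nu$ are usually too shallow to trap SGD. We show that they can still transport it steadily uphill, and we control this effect for interacting learners.

Section 2 formulates the problem. Section 3 states the floors and proves the upper bounds. Section 4 designs the hard losses, and Section 5 proves the lower bounds. Related work and a summary follow in Sections 6 and 7.

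## 2. Problem Formulation

The learners receive gradients of $f=F+h$ on $\mathbb R^d$ and seek the minimizer $w^*$ of $F$. One may think of $F$ as a population loss and of $f$ as a training loss [5]. Each stochastic gradient has independent $\mathcal N(0,\sigma^2I)$ noise. We assume:

- $F$ is $\mu$-strongly convex and $\nabla F$ is $H$-Lipschitz;
- $h\in C^1$, $|h|\le\nu$ and $\|\nabla h\|\le\sigma\sqrt d$, with no bound on curvature;
- all learners start at a point $w_0$ with $\|w_0-w^*\|\le\sigma\sqrt d/\mu$.

We rescale so that $\mu=\sigma=1$. Then $\nu$ stands for $\nu\mu/\sigma^2$, $H$ is the condition number, and distances are in units of $\sigma/\mu$. The letters $c,C$ denote positive universal constants unless stated otherwise.

The columns of $\mathbf W_k$ are the $L$ local models. With batch size $B\ge1$ per learner,

$$\mathbf W_{k+1}=\mathbf W_k\mathbf T_k-\alpha\big(\nabla f(\mathbf W_k)+B^{-1/2}\mathbf\Xi_k\big).\tag{1}$$

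Here $\nabla f$ acts on each column, and $\mathbf\Xi_k$ has independent standard normal entries. For $L\ge3$, the three decentralized schemes are:

- **D-PSGD:** a fixed ring, with weight $1/3$ on a learner and on each neighbor.
- **RAND-PSGD:** the same ring, with a fresh uniformly random labeling at each step.
- **D1D-PSGD:** $\mathbf T_k=\mathbf T_u=\mathbf 1\mathbf 1^{\mathsf T}/L$.

As in [3], gradients are taken at the current local models. In D1D-PSGD this is the previous global average plus the learner's own last step. Asynchrony, and any further staleness in the indexing of [1], are not modeled.

In **S-PSGD** all gradients are taken at one point. It is therefore (1) with $L=1$ and $B$ equal to the total batch size.

The output $\hat w$ is any convex combination, with weights fixed in advance, of the local models at times $0,\dots,K$. For a fixed $p\ge1$, the **error floor** of a scheme is

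$$\mathcal E=\inf_{0<\alpha\le 2/H,\ B\ge1,\ K\le\nu^{-p},\ \text{weights}}\ \ \sup_{F,h,w_0}\ \mathbf E\|\hat w-w^*\|.$$

## 3. Mixing and the Error Floor

### 3.1. Main results

| Scheme | Effective learners $\Lambda(\alpha)$ | Floor $\varepsilon$ |
|---|---|---|
| S-PSGD | $1$ | $(\nu d)^{1/3}$ |
| D-PSGD | $\min(L,\alpha^{-1/2})$ | $(\nu d/L)^{1/3}+d^{2/7}\nu^{3/7}$ |
| RAND-PSGD, D1D-PSGD | $L$ | $(\nu d/L)^{1/3}+d^{1/4}\nu^{1/2}$ |

*Table 1. Error floors under the assumptions of Theorem 1.*

**Theorem 1.** *Let $H\ge12$, $L\le\nu^{-p}$ and $\nu\le\nu_0(d,H,p)$. For each scheme in Table 1,*

$$c\,\varepsilon\le\mathcal E\le CH\varepsilon,$$

*except that the lower bound is $c\,\varepsilon/\sqrt d$ for RAND-PSGD and D1D-PSGD when $L\varepsilon$ exceeds a universal constant. Moreover, every algorithm has worst-case error at least $\sqrt\nu/3$, even if it knows $f$ completely.*

**Theorem 2.** *Let $H\ge12$ and $\nu\le\nu_0(d,H,p)$. Run S-PSGD for $K\le\nu^{-p}$ steps with any predetermined learning rates $2/H\ge\alpha_0\ge\alpha_1\ge\dots>0$, batch sizes $B_k\ge1$ and output weights. Its worst-case error is at least $c(\nu d)^{1/3}$.*

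### 3.2. Mixing estimates

Define

$$q_j=\frac1L\mathbf E\|\mathbf T_1\cdots\mathbf T_j\|_F^2,\qquad V(\alpha)=\sum_{j\ge0}(1-\alpha)^jq_j,\qquad s(\alpha)=\Big(\alpha^2+\frac{\alpha}{\Lambda(\alpha)}\Big)^{1/2}.$$

The quantity $s(\alpha)$ will be the spread of one coordinate of a local model.

Let $n=\lceil1/\alpha\rceil$. For $a\in\mathbb R^L$, let $a_j$ be the result of applying $j$ independent mixing matrices to $a$. Put $\tau(a)=\sum_{j<n}\mathbf E\|a_j\|_1$.

**Lemma 1.** *For $\alpha\le1/6$, the four schemes satisfy the following.*

1. *$\alpha^2V(\alpha)\le Cs(\alpha)^2$.*
2. *If $a\ge e_l$ entrywise, then $\|a_j\|^2\ge c/\Lambda$ for $j\le n$. On the fixed ring, $\|a_j\|^2\ge c/\sqrt{1+j}$ for all $j$.*
3. *On the fixed ring, $\tau(e_l-e_{l+1})\le C\Lambda$. In the other schemes, $\tau(a)\le C\Lambda$ whenever $a$ sums to zero and $\|a\|_1\le2$.*
4. *If $a=\mathbf Te_1-e_1$ for a mixing matrix $\mathbf T$ of the scheme, then $\sum_j\mathbf E\|a_j\|^2\le C$.*

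*Proof.* In part 2, Cauchy–Schwarz gives $\|a_j\|^2\ge1/L$. On the fixed ring, Chebyshev's inequality puts half the mass of $\mathbf T^je_l$ on $O(\sqrt{1+j})$ learners, which gives the rest.

The other parts are immediate for S-PSGD and D1D-PSGD. For RAND-PSGD, $\mathbf E[\mathbf T^{\mathsf T}\mathbf T]$ has diagonal entries $1/3$ and off-diagonal entries $2/(3(L-1))$ [1]. Hence $\mathbf E\|a_j\|^2\le3^{-j}\|a\|^2$ when $a$ sums to zero. This gives $q_j\le1/L+3^{-j}$, $\tau(a)\le C\sqrt L$ and part 4.

The fixed ring has eigenvalues $\lambda_m=\frac13+\frac23\cos(2\pi m/L)$, with $1-|\lambda_m|\ge c\min(m,L-m)^2/L^2$. Thus $q_j\le1/L+C/\sqrt{1+j}$, which gives part 1. Part 4 follows from $(1-\lambda)^2\sum_j\lambda^{2j}\le2$ for $-1/3\le\lambda<1$.

By induction, $\mathbf T^je_l$ is symmetric about $l$ and non-increasing in the distance from $l$. Its total variation around the ring is therefore twice its range, so

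$$\|\mathbf T^j(e_l-e_{l+1})\|_1\le\frac4L\sum_{m\ne0}|\lambda_m|^j.$$

The sum over $j<n$ is at most $(C/L)\sum_{m\ge1}\min(n,L^2/m^2)\le C\min(L,\sqrt n)$. ∎

### 3.3. Upper bounds

For a random matrix with $L$ columns, write $[\![\mathbf X]\!]=(\mathbf E\|\mathbf X\|_F^2/L)^{1/2}$.

**Proposition 1.** *Let the $\mathbf T_k$ be i.i.d., symmetric, doubly stochastic and independent of the noise, with eigenvalues at least $-1/3$. If $B=1$ and $\alpha H\le1/3$, then*

$$[\![\mathbf W_k-w^*\mathbf 1^{\mathsf T}]\!]\le(1-\alpha)^k\sqrt d+CH\alpha\sqrt{dV(\alpha)}+\frac\nu\alpha .$$

*Proof.* Take $w^*=0$. Let $\mathcal F_k$ be generated by all mixing matrices and by $\mathbf\Xi_0,\dots,\mathbf\Xi_{k-1}$. Given $\mathcal F_{k-1}$, the columns of $\mathbf W_k$ are independent and have the form $y-\alpha\xi$. Gaussian integration by parts gives

$$\|\mathbf E\nabla h(y-\alpha\xi)\|=\alpha^{-1}\|\mathbf E[\xi\,h(y-\alpha\xi)]\|\le\nu/\alpha.\tag{2}$$

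Write $\nabla h(\mathbf W_k)=\mathbf M_k+\mathbf U_k$, where $\mathbf M_k$ is the conditional mean given $\mathcal F_{k-1}$, and $\mathbf U_0=0$. Given the mixing matrices, the columns of all the $\mathbf U_k$ are mutually orthogonal in mean square, with second moments at most $d$. The same holds for the $\mathbf\Xi_k$. Hence the process

$$\mathbf Z_{k+1}=(1-\alpha)\mathbf Z_k\mathbf T_k-\alpha(\mathbf\Xi_k+\mathbf U_k),\qquad\mathbf Z_0=0,$$

satisfies $[\![\mathbf Z_k]\!]\le2\alpha\sqrt{dV(\alpha)}$. The difference $\mathbf Y_k=\mathbf W_k-\mathbf Z_k$ obeys

$$\mathbf Y_{k+1}=\big[\mathbf Y_k\mathbf T_k-\alpha\nabla F(\mathbf Y_k)\big]+\alpha\big[\mathbf Z_k\mathbf T_k+\nabla F(\mathbf Y_k)-\nabla F(\mathbf W_k)-\mathbf M_k\big].$$

For each $y$, $\nabla F(y)=A_yy$ for a symmetric $A_y$ with spectrum in $[1,H]$. The first bracket is thus a symmetric operator with spectrum in $[-1/3-\alpha H,\,1-\alpha]$ applied to $\mathbf Y_k$. Its norm is at most $(1-\alpha)[\![\mathbf Y_k]\!]$.

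The second bracket has norm at most $(H+1)[\![\mathbf Z_k]\!]+\nu/\alpha$ for $k\ge1$, and at most $\sqrt d$ for $k=0$. Summing the recursion proves the claim. ∎

The function $s(\alpha)$ is increasing. Define $\alpha_*$ and $\varepsilon_*$ by

$$\varepsilon_*=\sqrt d\,s(\alpha_*)=\nu/\alpha_*.\tag{3}$$

Solving (3) for each term of $s$ shows that $\varepsilon_*$ equals the value $\varepsilon$ in Table 1 up to universal factors. Take $\alpha=\alpha_*$ and $K=\lceil\alpha_*^{-1}\log(\sqrt d/\varepsilon_*)\rceil$, which is at most $1/\nu$ for small $\nu$. Proposition 1 and Lemma 1 give the upper bound of Theorem 1.

For three of the schemes, the corresponding bound on the gradient needs no convexity.

**Proposition 2.** *Assume of $F$ only that it is $H$-smooth and $F(w_0)-\inf F\le\Delta$. Let $B=1$, $\alpha H\le1/4$ and $K\ge1/(\alpha H)$. For RAND-PSGD, D1D-PSGD and $L=1$, the average model $\bar w_k$ satisfies*

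$$\frac1K\sum_{k<K}\mathbf E\|\nabla F(\bar w_k)\|^2\le C\Big(\frac\Delta{\alpha K}+\frac{H\alpha d}L+H^2\alpha^2d+\frac{\nu^2}{\alpha^2}\Big).$$

*Proof.* The disagreement $D_k=[\![\mathbf W_k(I-\mathbf T_u)]\!]$ satisfies $D_{k+1}\le(3^{-1/2}+\alpha H)D_k+2\alpha\sqrt d$. So $D_k\le C\alpha\sqrt d$.

Following the shift in [6], set $y_k=\bar w_k-\alpha\nabla h(\mathbf W_k)\mathbf 1/L$. Given $\mathcal F_k$, the step $(y_k-y_{k+1})/\alpha$ has variance at most $4d/L$. By (2), its conditional mean is within $\nu/\alpha+CH\alpha\sqrt d$ of $\nabla F(y_k)$ in root mean square. Smoothness gives

$$\mathbf EF(y_{k+1})\le\mathbf EF(y_k)-\frac\alpha2\mathbf E\|\nabla F(y_k)\|^2+\frac\alpha2\Big(\frac\nu\alpha+CH\alpha\sqrt d\Big)^2+\frac{2H\alpha^2d}L.$$

Sum over $k$, using $\|y_k-\bar w_k\|\le\alpha\sqrt d$ and $F(y_0)-\inf F\le2\Delta+H\alpha^2d$. ∎

## 4. Design of Hard Losses

The constructions are one-dimensional, with minimizer $0$. The local models form a row vector $X_k\in\mathbb R^L$. Unused coordinates carry the loss $x^2$ and start at $0$. Since $H\ge12$, every learning rate is at most $1/6$.

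By symmetry, $z_k=\mathbf EX_{k,l}$ does not depend on $l$. A positive lower bound on all the $z_k$ therefore bounds the error of every admissible output.

### 4.1. Ripples act as noise

Let $\mathcal P_0$ be the triangular law on $[-1/4,1/4]$, and let $\mathcal P_1=\mathcal P_0*\mathcal P_0$. The characteristic function of $\mathcal P_0$ satisfies

$$0\le\chi(u)=\Big(\frac{\sin(u/8)}{u/8}\Big)^2\le\frac1{1+cu^2}.$$

For $\theta>0$ and $0\le\eta\le1/2$, put

$$\beta(x)=\tfrac12(1-\eta\cos\theta x),\qquad\mathcal P^x=(1-\beta(x))\mathcal P_0+\beta(x)\mathcal P_1.$$

Given $f_0$ with Lipschitz derivative, define the *limit process*

$$X_{k+1}=X_k\mathbf T_k-\alpha_k\big(f_0'(X_k)+N_k\big).\tag{4}$$

Here $N_{k,l}$ is an $\mathcal N(0,1/B_k)$ variable plus a sample of $\mathcal P^{X_{k,l}}$. All are conditionally independent, except that the learners share the latter sample at step $0$.

**Lemma 2.** *Fix a finite horizon and all hyperparameters. There are $C^1$ functions $h_{\Omega,\phi}$ with $|h_{\Omega,\phi}|=O(1/\Omega)$ and $|h'_{\Omega,\phi}|\le1/2+O(1/\Omega)$ such that, for $\phi$ uniform on $[0,1]$, the mean iterates on $f_0+h_{\Omega,\phi}$ converge to those of (4) as $\Omega\to\infty$.*

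*Proof.* Each $\mathcal P_i$ is symmetric and has a continuous quantile function. It is therefore the image of the uniform law under a continuous $\Pi_i:[0,1]\to[-1/2,1/2]$ that vanishes at both ends.

Let $\Pi(x,\cdot)$ be the 1-periodic function that runs through $\Pi_1$ on $[0,\beta(x)]$ and through $\Pi_0$ on $[\beta(x),1]$. It maps the uniform law to $\mathcal P^x$. Both pieces have mean zero, so $Q(x,\phi)=\int_0^\phi\Pi(x,v)\,dv$ is periodic and jointly $C^1$, with bounded derivatives. Set $h_{\Omega,\phi}(x)=\Omega^{-1}Q(x,\Omega x+\phi)$. Then

$$h'_{\Omega,\phi}(x)=\Pi(x,\Omega x+\phi)+O(1/\Omega).$$

Condition on the mixing matrices. Given the past, each new local model is $x=y-\rho\xi$, with its own standard normal $\xi$ and a fixed $\rho>0$. For real $b$ and integer $m\ne0$,

$$\big|\mathbf Ee^{ib\xi+2\pi im(\Omega x+\phi)}\big|=e^{-(b-2\pi m\Omega\rho)^2/2}\to0$$

uniformly in $y$. By induction on time, the Gaussians and the phases $\Omega x+\phi\bmod1$ converge jointly in law to independent Gaussians and uniforms, with one shared phase at step $0$.

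Up to a vanishing error, the iterates are a fixed continuous function of these variables. They therefore converge in law to (4). Their second moments are bounded, so their means converge. ∎

A lower bound on the mean output of (4) thus holds, up to a factor of two, for some deterministic choice of $\Omega$ and $\phi$. The ripple costs arbitrarily little height.

The characteristic function of $N_{k,l}$, given $X_{k,l}=x$, is

$$\psi(u;x)=\gamma(u)\big(1+\eta\kappa(u)\cos\theta x\big),\qquad\gamma=e^{-u^2/(2B_k)}\frac{\chi(1+\chi)}2,\qquad\kappa=\frac{1-\chi}{1+\chi}.\tag{5}$$

Both $\psi$ and $\gamma$ lie in $[0,\chi]$. For $|u|\le2$, both $\kappa(u)$ and $-\log\gamma(u)$ lie between $cu^2$ and $Cu^2$, whatever the batch size.

### 4.2. Large steps cause a bias

An asymmetric quadratic turns the spread of the local models into a bias that averaging cannot remove. A similar device is used for local SGD in [10].

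Take $f_0=F$ with $F'(x)=2x-|x|$, take $\eta=0$, and start at $1$. With $v_k=\mathbf E|X_{k,l}|$,

$$z_{k+1}=(1-2\alpha_k)z_k+\alpha_kv_k.\tag{6}$$

**Lemma 3.** *For a constant learning rate, $z_k\ge c\,s(\alpha)$ for all $k$. For $L=1$ and any schedule, $v_k\ge c\,s_k$, where*

$$s_0=1,\qquad s_{k+1}^2=(1-2\alpha_k)^2s_k^2+\alpha_k^2.$$

*Proof.* Let $\mathbf A_k=\mathbf T_k-2\alpha_kI$, and let $Y_{k+1}=Y_k\mathbf A_k-\alpha_kN_k$ with $Y_0=X_0$. Then

$$X_k-Y_k=\sum_{j<k}\alpha_j|X_j|\,\mathbf A_{j+1}\cdots\mathbf A_{k-1},$$

with the absolute value taken entrywise. The columns of each product have $\ell_1$ norm at most $3\prod_i(1-2\alpha_i)$. Indeed, the entries are nonnegative except in D1D-PSGD, where

$$\mathbf A^j=(1-2\alpha)^j\mathbf T_u+(-2\alpha)^j(I-\mathbf T_u).$$

The product is independent of $X_j$, so (6) gives $\mathbf E|Y_{k,l}|\le v_k+3z_k\le4v_k$.

Given the mixing matrices, $Y_{k,l}$ is a constant plus independent centered terms of bounded kurtosis. By Hölder's inequality, its mean absolute value is at least a constant times its root mean square. This proves the second claim.

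For constant $\alpha$ and $k\le n+1$, the mean $(1-2\alpha)^k$ of $Y_{k,l}$ is at least $c$. For larger $k$, the last noise term contributes variance at least $c\alpha^2$. Each of the preceding $n$ terms contributes at least $c\alpha^2/\Lambda$, by the argument of Lemma 1(2) applied to $\mathbf A_k/(1-2\alpha)$. Thus $v_k\ge c\,s(\alpha)$ for all $k$, and (6) finishes the proof. ∎

### 4.3. Small steps drive a ratchet

Now take

$$F(x)=x^2,\qquad f_0(x)=x^2-\frac S\theta\sin\theta x.\tag{7}$$

Together with the ripple, this is admissible when $S/\theta\le\nu/2$ and $S\le1/4$. With $m_k=\mathbf E\cos\theta X_{k,l}$,

$$z_{k+1}=(1-2\alpha_k)z_k+\alpha_kSm_k.\tag{8}$$

The extra force $S\cos\theta x$ averages to zero over a period. However, the ripple noise is weaker where this force points right, so the learners spend more time there. The next lemma shows that mixing does not destroy this effect.

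**Lemma 4.** *There are positive universal constants $c_0,\eta,C_1$ with the following property. Let $\alpha$ be constant, $\theta=1/\alpha$, $s(\alpha)\le2S$ and $S\Lambda(\alpha)\le c_0$. Started at $C_1S$, the limit process for (7) satisfies $z_k\ge cS$ for all $k$.*

*Proof.* Choose $C_1$ so that (8) and $m_k\ge-1$ give $z_k\ge S$ for $k\le2n+1$. It then suffices to prove $m_t\ge c$ for $t>2n$.

Write $X_{k+1}=X_k\mathbf T_k+\alpha(G_k-N_k)$, where $G_k=-2X_k+S\cos\theta X_k$. The proof of Proposition 1 applies with $S$ in place of $\nu/\alpha$ and $N_k$ as the noise, the shared sample being put into $\mathbf M_0$. It gives

$$\mathbf E|X_{k,l}|+\mathbf E|G_{k,l}|\le CS.\tag{9}$$

*Step 1: an expansion.* For $t>n$ and $\|a\|_1\le2$, let $\Phi_t(a)=\mathbf Ee^{i\theta X_ta}$. Define

$$a_0=a,\qquad a_{j+1}=\mathbf T_{t-j-1}a_j,\qquad\Gamma_j=\prod_{r<j}\prod_l\gamma(a_{r,l}).$$

We have $\Gamma_j\|a_j\|^2\le C(\Gamma_j-\Gamma_{j+1})$, and hence

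$$\sum_j\Gamma_j\|a_j\|^2\le C.\tag{10}$$

Put $k=t-j-1$ and integrate out $N_k$ using (5):

$$\mathbf E\big[\Gamma_je^{i\theta X_{k+1}a_j}\big]=\mathbf E\Big[\Gamma_{j+1}e^{i\theta X_ka_{j+1}}e^{iG_ka_j}\prod_l\big(1+\eta\kappa(a_{j,l})\cos\theta X_{k,l}\big)\Big].$$

The vector $X_k$ is independent of $\mathbf T_k,\mathbf T_{k+1},\dots$. So by (9), dropping $e^{iG_ka_j}$ costs at most $CS\,\mathbf E[\Gamma_j\|a_j\|_1]$. Keeping only the constant and linear terms of the product costs at most $C\eta^2\mathbf E[\Gamma_j\|a_j\|^2]$. Summing over $j<n$ gives

$$\begin{aligned}\Phi_t(a)={}&\mathbf E\big[\Gamma_ne^{i\theta X_{t-n}a_n}\big]+\frac\eta2\,\mathbf E\sum_{j<n}\sum_l\sum_\pm\Gamma_{j+1}\kappa(a_{j,l})\,\Phi_{t-j-1}(a_{j+1}\pm e_l)\\&+O\Big(\eta^2+S\sum_{j<n}\mathbf E\big[\Gamma_j\|a_j\|_1\big]\Big).\end{aligned}\tag{11}$$

By (10), the middle term is $O(\eta)$.

*Step 2: sums of phases.* Suppose $a\ge e_l$ for some $l$. Lemma 1(2) gives $\Gamma_j\le e^{-cj/\Lambda}$ for $j\le n$. The hypothesis $s(\alpha)\le2S$ gives $\alpha\Lambda\le4(S\Lambda)^2$, so $\Gamma_n\le CS\Lambda$. The first and last terms of (11) therefore total $O(\eta^2+S\Lambda)$. In particular,

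$$|\Phi_t(a)|\le C(\eta+S\Lambda).\tag{12}$$

*Step 3: differences of phases.* The norms $\|a_j\|_1$ are non-increasing. By (9),

$$\mathbf E|\theta X_{t-n}a_n|\le CSn\,\mathbf E\|a_n\|_1\le CS\tau(a).$$

Hence (11) gives

$$\operatorname{Re}\Phi_t(a)\ge\mathbf E\Gamma_n-C\big(\eta+S\tau(a)\big).\tag{13}$$

The leading term is always nonnegative. For $a=\mathbf Te_1-e_1$ it is at least $c$, by Lemma 1(4) and Jensen's inequality.

*Step 4: substitution.* Apply (11) to $a=e_1$ at a time $t>2n$. Bound the terms with a plus sign by (12) and those with a minus sign by (13). Among the nonnegative leading terms, keep only $j=0$, which contributes at least $c\eta$. We obtain

$$m_t\ge c\eta-C(\eta^2+S\Lambda)-CS\,\mathbf E\sum_{j<n}\sum_l\Gamma_{j+1}\kappa(a_{j,l})\,\tau(a_{j+1}-e_l).$$

The last expectation is at most $C\Lambda$. For schemes other than the fixed ring, this follows from (10) and Lemma 1(3).

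On the fixed ring, $a_{j,l}\ne0$ forces the support of $a_{j+1}$ to lie within distance $2j+1$ of $l$. Thus $\tau(a_{j+1}-e_l)\le C(j+1)\Lambda$ by the triangle inequality. Lemma 1(2) gives $\Gamma_j\le e^{-c\sqrt j}$, so the sum is again at most $C\Lambda$.

Therefore $m_t\ge c\eta-C\eta^2-CS\Lambda$. Choose $\eta$ small, and then $c_0$ small. ∎

## 5. Lower Bounds

### 5.1. Constant learning rates

*Proof of the lower bounds in Theorem 1.* First consider $F_\pm(x)=x^2\pm\nu\sin(x/\sqrt\nu)$, with $h_\pm=x^2-F_\pm$ and start $0$. Both instances have $f=x^2$ and $1\le F_\pm''\le3$. Their minimizers lie on opposite sides of $0$, each at distance at least $\sqrt\nu/3$. This proves the bound for arbitrary algorithms.

Now fix a scheme and its hyperparameters. If $\alpha\ge\alpha_*$, use Lemma 3 in all $d$ coordinates. The error is at least $c\sqrt d\,s(\alpha)\ge c\varepsilon_*$.

Suppose $\alpha<\alpha_*$, and put $S=\varepsilon_*/2$. By (3), $S\alpha\le\nu/2$ and $s(\alpha)\le2S$. If $S\Lambda(\alpha)\le c_0$, Lemma 4 gives error at least $cS$. For small $\nu$ this always covers S-PSGD. Two cases remain.

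*RAND-PSGD or D1D-PSGD with $L>c_0/S$.* Table 1 gives $\varepsilon_*\le C(\nu d\varepsilon_*)^{1/3}+Cd^{1/4}\sqrt\nu$. Hence $\varepsilon_*\le C\sqrt{\nu d}$, and the bound $\sqrt\nu/3$ suffices.

*The fixed ring with $L>c_0/S$ and $\alpha<S^2/c_0^2$.* Here a single well traps the whole ring. In the order estimates below, constants may depend on $d$. Table 1 and $L>c_0/S$ give $S\asymp\nu^{3/7}$. Put

$$r=c\nu/S\asymp\nu^{4/7},\qquad H'=S/r\asymp\nu^{-1/7}.$$

Start at $S$ and take $F(x)=x^2$. Let $\zeta$ be a smooth cutoff equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set

$$h(x)=\zeta\Big(\frac{x-S}r\Big)\Big(\frac{H'}2(x-S)^2+S^2-x^2\Big).$$

Then $|h|\le CSr\le\nu$ and $|h'|\le CS\le1$.

Until a learner leaves $[S-r,S+r]$, the process $X_k-S$ agrees with a centered linear Gaussian process with matrix $\mathbf T-\alpha H'I$. Each coordinate of that process has variance at most

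$$\frac{\alpha^2}L\sum_m\frac1{1-(\lambda_m-\alpha H')^2}\le C\alpha^2\Big(\frac1{\sqrt{\alpha H'}}+\frac1{\alpha H'L}\Big)=O(\nu^{19/14}).$$

Since $r^2\asymp\nu^{16/14}$, the probability of any exit is at most $2KL\exp(-c_d\nu^{-3/14})\le1/2$. Without an exit, every admissible output is at least $S-r\ge S/2$. ∎

### 5.2. Decaying learning rates

A schedule visits many scales, whereas the ratchet is tuned to one. We select a scale that carries enough weight in the output and is not outweighed by much smaller steps.

*Proof of Theorem 2.* Put $\varepsilon=(\nu d)^{1/3}$ and $\delta=\varepsilon/\sqrt d$, so that $\nu=\varepsilon\delta^2$. Put $R=\delta^{-1/4}$.

Consider any recursion $z_{k+1}=(1-2\alpha_k)z_k+\alpha_kb_k$ with $z_0=1$. Its output average has the form $\omega+\sum_{k<K}\omega_kb_k$, with coefficients that do not depend on the $b_k$ and satisfy

$$\omega\ge0,\qquad0\le\omega_k\le\alpha_k,\qquad\omega+2\sum_k\omega_k=1.$$

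By (6) and Lemma 3, used in all coordinates, we are done unless

$$\omega+\sum_k\omega_ks_k\le\delta/16.\tag{14}$$

Assume (14). Set $\alpha_{-1}=1$, and let $W(I)$ be the sum of the $\omega_k$ with $\alpha_{k-1}\in I$.

Monotonicity and induction give $s_k^2\ge\alpha_{k-1}/4$. So (14) implies $W((\delta^2,1])\le1/8$. Also $W((0,\delta/K])\le\delta$. With $J=\lceil\log_2K\rceil+1$, the intervals

$$I_j=(2^{-j-1}\delta^2,\,2^{-j}\delta^2],\qquad0\le j<J,$$

therefore have total weight at least $1/4$.

*Step 1: the ratchet at one scale.* Fix $a\le\delta^2$. Use (7) with $\theta=1/a$, $\eta=1/2$ and start $1$. Then $\mathbf E|{-2X_k}+S\cos\theta X_k|\le C(s_k+S)$. With $u_k=\alpha_k/a$, formula (5) gives

$$m_{k+1}\ge\gamma(u_k)m_k+\tfrac12\gamma(u_k)\kappa(u_k)\,\mathbf E\cos^2\theta X_k-C\chi(u_k)u_k(s_k+S).\tag{15}$$

Suppose $u_k\ge1/R$. Then $u_k/R\le u_k^2$ and $\alpha_k\le Ra\,u_k^2$, where $Ra\le\delta^{7/4}$ is small. Since $\chi(u)\le1/(1+cu^2)$ and $\alpha_k\le1/6$, a large universal $C'$ satisfies

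$$\chi(u_k)(C'R+Cu_k)\le(1-2\alpha_k)C'R.$$

We also have $s_{k+1}\ge(1-2\alpha_k)s_k$. As the schedule is non-increasing, induction in (15) gives

$$m_k\ge-C'R(s_k+S)\qquad\text{whenever }\alpha_{k-1}\ge a/R.$$

If $u_k\in(1/2,1]$ and $k\ge1$, then $u_{k-1}>1/2$. Hence $|\mathbf E\cos2\theta X_k|\le\chi(2u_{k-1})\le1-c$. The middle term of (15) is then at least a universal $c_2>0$, which may be added to the bound on $m_{k+1}$. For $k=0$ the improved bound is trivial, because $s_1\ge2/3$.

Let $w=W((a/2,a])$. By (8), (14) and $m_k\ge-1$, the mean output is at least

$$S\Big(c_2w-W\big((0,a/R)\big)-CR(\delta+S)\Big).\tag{16}$$

*Step 2: choosing the scale.* Some $I_j$ has weight at least $(2^{-j}+1/J)/12$. Begin with this interval as $(a/2,a]$.

Whenever $W((0,a/R))>c_2w/2$, move to the heaviest $I_{j'}$ that meets $(0,a/R)$. A move divides $a$ by at least $R/2$. As long as $w\ge2/R$, the new weight is at least $c_2w/(4J)$, since the weight below all the intervals is at most $\delta$.

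There are at most $J/\log_2(R/2)=O(p)$ moves. For small $\nu$, all weights encountered are therefore at least $(c/J)^{O(p)}\ge2/R$, and the procedure ends with

$$W((0,a/R))\le c_2w/2,\qquad w\ge2/R,\qquad a/w\le12\delta^2.$$

The last inequality follows from the initial choice if no move was made, and from $a\le2\delta^2/R$ otherwise.

Take $S=\varepsilon/(24w)$. Then $Sa\le\nu/2$ and $S\le\sqrt d\,\delta^{3/4}$, so the loss is admissible. Moreover, $R(\delta+S)\le2\sqrt{d\delta}=o(w)$. Hence (16) is at least $c_2Sw/4=c_2\varepsilon/96$. ∎

### 5.3. Discussion

The floor balances two errors. The bias $\nu/\alpha$ is controlled by the noise of a single learner, which must be large enough to smooth the loss. The spread $\sqrt d\,s(\alpha)$ is controlled by how quickly that noise is averaged afterwards.

S-PSGD evaluates all gradients at one point, so a larger batch cannot average out $\nabla h$. A fixed ring averages over only about $\alpha^{-1/2}$ learners within one relaxation time. In fixed dimension it stops benefiting at $L\asymp\nu^{-2/7}$, while RAND-PSGD and D1D-PSGD keep benefiting up to $L\asymp\nu^{-1/2}$. This ordering agrees qualitatively with the observations in [1]. The theorems do not show that the same mechanism operates in those networks.

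The lower bounds are worst-case statements, and the hard loss depends on the hyperparameters. Momentum, adaptive methods and non-monotone schedules are not covered. For the decentralized schemes, the lower bounds above $\sqrt\nu/3$ concern constant learning rates only.

## 6. Related Work

For smooth losses, convergence bounds for decentralized SGD match the leading term of minibatch SGD and add a penalty for the topology [2, 11, 12]. Vogels, Hendrikx and Jaggi [7] introduced an effective number of neighbors, of which $\Lambda$ is a version. In that setting the error tends to zero with enough training, so there is no floor to compare.

The closest work is that of Zhang et al. [3] and Zhu et al. [4]. The first assumes Gaussian disagreement and shows that one decentralized step descends a smoothed loss. The second relates the mean update to sharpness-aware minimization, up to higher-order terms. Recent papers control disagreement to find flatter minima [13] or argue that decentralization can accelerate optimization [17]. We know of no earlier matching upper and lower bounds on the accuracy that these schemes can attain on rough losses.

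Optimization under a uniformly small perturbation has been studied for Langevin dynamics [14] and for methods with explicit smoothing [5, 15]. The lower bounds in [5, 15] apply to all query algorithms, so they cannot separate one form of SGD from another. Smoothing by noise is analyzed in [6, 16], and our upper bounds use that idea.

Kong and Tao [8] showed that fine oscillations act as noise for gradient descent. Transport by position-dependent diffusion is the Büttiker–Landauer effect [9]. The new steps here are to build this ratchet from a loss of small height, to control it under mixing, and to match it to a decaying schedule.

## 7. Summary

We determined the error floors of S-PSGD, D-PSGD, RAND-PSGD and D1D-PSGD on rough perturbations of strongly convex losses, with Gaussian noise, tuned constant learning rates and polynomial budgets. In fixed dimension and with enough learners, they are $\nu^{1/3}$, $\nu^{3/7}$, $\nu^{1/2}$ and $\nu^{1/2}$. Neither larger batches nor learning rate decay improves the synchronous exponent. Reshuffling a ring attains the best exponent possible for any algorithm.
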